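# Fast-Forwarding the Heat Conduction Influence Model: Exact Sampling at Any Horizon in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heat Conduction (HC) model of Golnari et al. unifies the Voter model and the non-progressive linear threshold model, and its expected influence spread has a closed form. The *distribution* of the set of adopters is much less accessible. It is governed by a generally non-reversible chain on $2^n$ states, and existing exact samplers can take exponential time. We show that, on every directed network, the adopter set at a time given in binary, or at equilibrium, can be sampled *exactly* in expected polynomial time, however slowly the process mixes.

The result extends to nonlinear models in which users update independently, consult at most one user per step *on average*, and copy whenever they consult exactly one. For equilibrium sampling, every user must be connected to a non-social source. The constant one is sharp: for any larger fixed bound, prediction is PSPACE-hard. We also obtain a $(1-1/e-\varepsilon)$-approximation under HC for every monotone submodular utility of the adopter set, and a fully polynomial randomized approximation scheme for the expected consensus time of the synchronous Voter model on any weighted digraph. The main tool is an exact sampler for the first encounter among many independent Markov chains.

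## 1 INTRODUCTION

In a non-progressive influence model, users can adopt a product, abandon it and return to it. A campaign therefore ends in a fluctuating equilibrium rather than a final set of adopters. Kempe et al. [2] handled such models by making one copy of the network for each time step. Golnari et al. [1] observed that this is infeasible for long horizons. They introduced the Heat Conduction (HC) model and showed that one matrix inversion gives the expected number of adopters at infinite time.

This removes the time horizon from one statistic, the mean. However, a product held by half of the market at all times has the same mean as a product held by everyone half of the time. Only the first exhibits the coexistence that HC was designed to explain. Coexistence, the chance of holding a majority, and revenue under a capacity limit all depend on the *joint* law of the users.

The known routes to that law are exponential in the worst case. The joint law of $r$ users satisfies a linear system with about $n^r$ unknowns. Simulation, forward or backward in time, must wait for the network to forget its past. This can take about $1/\beta$ steps when the non-social weight is $\beta$. It can take exponentially many steps even without small weights. For example, let each user $i<n$ copy user $1$ or user $i+1$ with equal probability. Tracing the choice of user $1$ back to user $n$ then takes $2^n-2$ steps on average.

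We show that the waiting is unnecessary. Our contributions are as follows:

- We sample exactly the time and joint state at which many independent Markov chains first satisfy one of a list of pairwise conditions. The cost is polynomial in the input length and the *logarithm* of the horizon (Theorem 1).
- We sample exactly the whole configuration of HC, at any horizon, in expected polynomial time. The same holds for the wider class of models of *fan-in* at most one, with a connectivity condition at infinite horizon (Theorem 2).
- We maximize any monotone submodular utility under HC within a factor $1-1/e-\varepsilon$ (Theorem 3). We also approximate the expected consensus time of the synchronous Voter model within $1\pm\varepsilon$, from any initial state (Theorem 4).
- We show that prediction is PSPACE-hard at fan-in $1+\gamma$, for every fixed $\gamma>0$ (Theorem 5).

Section 2 defines the models. Section 3 presents the sampler for independent chains, and Section 4 applies it to influence models. Section 5 discusses extensions and limits. The proofs are in the Supplementary.

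**Related work.** The duality between the Voter model and coalescing random walks is classical [3]. Linear equations for means and low-order marginals are used in [1, 4, 6, 7]. The closest earlier sampler is coupling from the past [8], which runs the dual walks until they are absorbed; see Caddeo and Lubetzky [9] for a recent account. Backward exploration with subcritical branching is also a standard method of perfect simulation [10]. These methods pay for every move of every walk. Bounds and asymptotics for consensus times are known for reversible chains [11] and random digraphs [12], among other classes. We know of no earlier polynomial-time sampler, even an approximate one, for HC on arbitrary weighted digraphs.

Our sampler borrows two ideas. The first is filling in a walk by recursive midpoints, as in Teng [13]. Anari et al. [14] use this to extract first visits from a single exponentially long walk on an explicitly given graph. Our joint chain has exponentially many states, so its hitting probabilities cannot be tabulated. The second is biasing a sample toward a random member of a union of events, due to Karp, Luby and Madras [15]. The new step is a way to apply this bias at every time scale without compounding its cost. First-passage Monte Carlo [16] also skips uneventful motion, by enclosing particles in disjoint regions. It gains little when walks share a region for a long time without meeting.

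## 2 NON-PROGRESSIVE MODELS OF FAN-IN ONE

Let $\mathcal V$ be a set of $n$ users. User $i$ has a status $\delta_i(t)$ in a finite set $\Sigma$. When $\Sigma=\{0,1\}$, status $1$ means *active*.

A *rule* is a pair $(J,f)$ with $J\subseteq\mathcal V$ and $f:\Sigma^J\to\Sigma$. A rule with $J=\emptyset$ is a *constant*. We require a rule with $J=\{j\}$ to be a *copy* of $j$, where $j$ may be the user herself. Rules with more inputs are arbitrary. At every step, user $i$ draws a rule from a distribution $\mathcal D_i$ and sets

$$\delta_i(t+1)=f\big(\delta_J(t)\big).$$

Draws are independent across users and times. The *fan-in* of the model is

$$\max_{i\in\mathcal V}\ \mathbb E_{(J,f)\sim\mathcal D_i}|J| .$$

The following models have fan-in at most one.

- **HC.** User $i$ copies $j$ with probability $(1-\beta_i)\omega_{ij}$. With probability $\beta_i>0$ she draws a constant, which is $1$ with probability $b$. This gives the choice rule of [1]. Allowing $\beta_i=0$ includes the Voter model and non-progressive LT [2]. A larger $\Sigma$ gives multi-product models such as that of [5].
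- **Non-progressive IC with $\sum_j p_{ij}\le1$.** Each $j$ joins $J$ independently with probability $p_{ij}$, and $f$ is OR.
- **Nonlinear mixtures.** For instance, a user takes a majority of three friends with probability $a$, draws a constant with probability at least $2a$, and copies otherwise.

A *seed* starts active and always draws the constant $1$. A model is *grounded* if, from every user, some possibly empty path of positive-probability copies leads to a user who draws a constant with positive probability. HC is always grounded. Seeding preserves groundedness and does not increase fan-in.

Each $\mathcal D_i$ is given as a list of circuits with rational probabilities, or by rational edge probabilities for IC. All numbers, including a finite horizon $T$, are written in binary. In either representation we can compute the probability $P_{ij}$ that $i$ copies $j$, and we can sample $\mathcal D_i$ conditioned on not being a copy. For IC, the latter is done by deciding the edges one at a time with their conditional probabilities. Our algorithms use only fair random bits, and running times count bit operations unless stated otherwise.

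## 3 FIRST ENCOUNTER OF INDEPENDENT WALKS

Let $X=(X^1,\dots,X^k)$ consist of independent finite Markov chains, with explicit rational transition matrices and a given initial state. A *target* is a set of joint states, specified by a table on at most two coordinates. An example is $\{x:x^1=x^2\}$. Given targets $B_1,\dots,B_m$, put

$$\tau=\min\{t\ge1: X_t\in B_1\cup\dots\cup B_m\}.$$

**Theorem 1.**

*(a) Given $T$ in binary, the pair $(\min(\tau,T),X_{\min(\tau,T)})$ can be sampled exactly in expected time polynomial in the input length.*

*(b) If $\mathbb E\tau<\infty$, the pair $(\tau,X_\tau)$ can be sampled exactly in expected time polynomial in the input length and $\log\mathbb E\tau$.*

### 3.1 BLOCKS

A *block* $I=(\ell,x,y)$ of *level* $\ell$ is the process $X$ run for $2^\ell$ steps, conditioned to start at $x$ and end at $y$. We consider only endpoints of positive probability. The *hit* of a block is the time and joint state of its first visit to a target during steps $1,\dots,2^\ell$, if there is one.

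Let $\nu_I(o)$ be the probability that the hit is $o$, and let $p(I)=\sum_o\nu_I(o)$. Let $p_e(I)$ be the probability of visiting the particular target $B_e$ during these steps. Each $p_e(I)$ involves at most two chains and can be computed by matrix squaring. The algorithm never computes $p(I)$. It uses the estimate

$$q(I)=\sum_{e=1}^m p_e(I),\qquad p(I)\le q(I)\le m\,p(I). \tag{1}$$

For $\ell\ge1$, let $\mu_I$ be the law of the midpoint $z$. Given $z$, the halves $L=(\ell-1,x,z)$ and $R=(\ell-1,z,y)$ are independent. We always shift the times in $R$ by the length of $L$. Then

$$\nu_I=\sum_z\mu_I(z)\big[\nu_L+(1-p(L))\,\nu_R\big]. \tag{2}$$

Define

$$q(I\mid z)=\sum_e\big[p_e(L)+p_e(R)-p_e(L)p_e(R)\big]. \tag{3}$$

Its average under $\mu_I$ is $q(I)$. When $q(I)>0$, it therefore defines a *tilted* midpoint law

$$\tilde\mu_I(z)=\mu_I(z)\,q(I\mid z)/q(I).$$

### 3.2 THE SAMPLER

Blocks with tiny $q$ cannot be discarded, because exponentially many of them may together carry all the probability of a hit. Following [15], one could condition on visiting a random target and then reject if another target was visited first. But this may waste a factor $m$, and the rejection test is another instance of the same problem. The waste can then multiply across levels.

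We instead tilt only while a hit is unlikely, and return to ordinary simulation once $q$ reaches about $1/\ell$. Label each block *rare* or *common* by a deterministic procedure such that

$$\text{rare}\ \Rightarrow\ q(I)\le\frac1{\ell+1},\qquad \text{common}\ \Rightarrow\ q(I)\ge\frac1{\ell+2}. \tag{4}$$

The overlap lets us compute labels with finite precision. Set

$$s(I)=\begin{cases}(\ell+1)\,q(I)&\text{if $I$ is rare,}\\ 1&\text{if $I$ is common.}\end{cases}$$

In Algorithm 1, the symbol $\perp$ means "no hit", and every call uses fresh randomness. We will show that FIRST$(I)$ returns each hit $o$ with probability $\nu_I(o)$, and that BOOST$(I)$ returns it with probability $\nu_I(o)/s(I)$.

---

**Algorithm 1**

**FIRST$(I)$.** With probability $s(I)$, return BOOST$(I)$. Otherwise return $\perp$.

**SCAN$(L,R)$.** Run FIRST$(L)$. If it gives a hit, return that hit. Otherwise return FIRST$(R)$.

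**BOOST$(I)$**, for $I=(\ell,x,y)$ with $s(I)>0$:

1. If $\ell=0$, return the hit $(1,y)$.
2. If $I$ is common, draw $z\sim\mu_I$ and return SCAN$(L,R)$.
3. Draw $z\sim\tilde\mu_I$ and set $c=(\ell+1)\,q(I\mid z)$.
4. If $L$ or $R$ is common, return SCAN$(L,R)$ with probability $1/c$, and $\perp$ otherwise.
5. If both are rare, take exactly one of the following branches.
   - With probability $s(L)/c$, return BOOST$(L)$.
   - With probability $s(R)/c$, run BOOST$(R)$. If it gives $\perp$, return $\perp$. If it gives a hit $o$, run FIRST$(L)$. Return $o$ if that call gives $\perp$, and return $\perp$ otherwise.
   - With the remaining probability, return $\perp$.

---

Once found, a hit can be discarded only in step 5, and this happens with probability at most $1/\ell$. These losses telescope over the levels. Lemma 3 shows that FIRST makes only $O(m(\ell+1)^2)$ calls to BOOST in expectation.

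## 4 FAST-FORWARDING INFLUENCE MODELS

### 4.1 EXACT SAMPLING

To determine $\delta(T)$, place a walker at every user and follow the copy rules backward in time. The walkers move independently until two of them meet or one draws a rule that is not a copy. Theorem 1 jumps directly to that event. In HC, every such event removes a walker, so there are at most $n$ events. For general models of fan-in at most one, we show that there are at most $2n^3$ in expectation.

**Theorem 2.** *Given a model of fan-in at most one, an initial state and a horizon $T$ in binary, the configuration $\delta(T)$ can be sampled exactly in expected polynomial time. If the model is grounded, the law of $\delta(T)$ converges to an equilibrium that does not depend on the initial state, and this equilibrium can also be sampled exactly in expected polynomial time. In particular, both statements hold for HC on every directed network with every seed set.*

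Consequently, the equilibrium probability of any efficiently testable event, such as holding a majority, can be estimated to additive error $\varepsilon$ from $O(\varepsilon^{-2})$ samples.

### 4.2 INFLUENCE MAXIMIZATION

Let $U:2^{\mathcal V}\to\mathbb Q_{\ge0}$ be monotone, submodular and computable in polynomial time. Mossel and Roch [17] studied such utilities for progressive models. Examples are capped sales $\min(|A|,C)$ and the number of communities that contain an adopter. Write

$$\sigma_U(\mathcal S,T)=\mathbb E\,U(\{i:\delta_i(T)=1\})$$

for the value of the seed set $\mathcal S$. The closed form of [1] treats $U(A)=|A|$.

**Theorem 3.** *Consider a binary model of fan-in at most one whose rules are constants, copies and ORs, such as HC. Let $T$ be given in binary, or let $T=\infty$ if the model is grounded. In expected time polynomial in the input length and $1/\varepsilon$, one can find a set $\mathcal S$ of at most $K$ seeds such that, with probability at least $3/4$,*

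$$\sigma_U(\mathcal S,T)\ge(1-1/e-\varepsilon)\max_{|\mathcal S'|\le K}\sigma_U(\mathcal S',T).$$

For general $U$, it is NP-hard to improve the constant $1-1/e$. Indeed, maximum coverage [19] is the special case in which non-seeds are always inactive.

### 4.3 DURATION OF COEXISTENCE

In the *Voter model* every rule is a copy, with arbitrary weights. Products coexist until the *consensus time* $\tau_{\rm con}$, the first time at which all users have the same status. Its expectation can be dominated by exponentially unlikely runs, so averaging samples of $\tau_{\rm con}$ is not enough. We combine Theorem 1 with a change of measure on two of the walkers.

**Theorem 4.** *For the Voter model on any weighted digraph and any initial state, one can decide in polynomial time whether $\mathbb E\tau_{\rm con}$ is finite. If it is, one can estimate it within a factor $1\pm\varepsilon$, with probability at least $3/4$, in expected time polynomial in the input length and $1/\varepsilon$.*

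### 4.4 FAN-IN ABOVE ONE

Nonlinear opinion dynamics are known to simulate space-bounded computation [20]. A simple version of such a simulation shows that the fan-in bound in Theorem 2 is sharp.

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$. Consider binary models of fan-in at most $1+\gamma$ whose rules are copies and two-input ANDs and ORs. Given such a model, an initial state, a user $i$ and a horizon $T$ in binary, it is PSPACE-hard to distinguish $\Pr(\delta_i(T)=1)\ge2/3$ from $\Pr(\delta_i(T)=1)\le1/3$.*

## 5 DISCUSSION

**One sample for all seed sets.** The proof of Theorem 2 builds a random circuit with one layer per event. This circuit can also take the seed set as an input. Run the construction on the unseeded model. Between consecutive events, also stop whenever a walker enters a user it has not visited in that interval. These are one-coordinate targets, and they add at most $n^2$ stops per interval. The gate of a walker outputs $1$ if its visited set contains a seed, and acts as before otherwise. This replaces the time-expanded network of [2] by an exactly equivalent random object, whose expected size is bounded by a polynomial independent of $T$.

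**Other update schemes.** For fixed $\Sigma$, one-input rules need not be copies. Each walker can carry the composition of the maps it has passed through, which multiplies its number of states by $|\Sigma|^{|\Sigma|}$. This covers networks with distrust.

Asynchronous updates by rate-one Poisson clocks can be sampled at an integer time $T\ge1$ within total variation distance $\varepsilon$. Use slots of length $h=1/\lceil n^2T/\varepsilon\rceil$. In each slot, let a user update with probability $h$ and copy herself otherwise. This preserves the fan-in bound, and the natural coupling fails with probability at most $n^2h^2$ per slot. The expected cost is polynomial in the input length and $\log(1/\varepsilon)$.

**Cost.** The polynomials have high degree. For HC with a $D$-bit horizon, the matrix tables take $O(n^6D)$ arithmetic operations, and each sample takes a further $O(n^5D^2)$ in expectation. For a constant bias weight, such as the value $0.1$ in the experiments of [1], direct simulation is faster. The gain is for slowly mixing networks, where the dependence on the time scale falls from linear to polylogarithmic. We report no experiments.

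## 6 CONCLUSION

The closed form for HC removes the time horizon from the expected spread. We showed that the entire configuration can be sampled exactly at any horizon in expected polynomial time. The result extends to nonlinear models up to fan-in one, and fails for any larger bound unless $\mathrm{BPP}=\mathrm{PSPACE}$. It remains open whether the pair tables can be avoided, so that sampling becomes nearly as cheap as computing the mean.

## 7 Supplementary

### 7.1 Proof of Theorem 1

We use four lemmas and the elementary inequality

$$ab\le\frac{a+b}{2\ell}\qquad\text{for }a,b\in[0,1/\ell]. \tag{5}$$

**Lemma 1.** *The branching probabilities in Algorithm 1 are valid.*

*Proof.* By (4), $s(I)\le1$. For $\ell\ge1$, put $a=q(L)$ and $b=q(R)$. Each summand of (3) is at least $p_e(L)$ and at least $p_e(R)$. Also, $\sum_ep_e(L)p_e(R)\le ab$. Hence

$$q(I\mid z)\ge\max\{a,\ b,\ a+b-ab\}.$$

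In step 4, one half is common at level $\ell-1$. Thus $\max(a,b)\ge1/(\ell+1)$, and $c\ge1$.

In step 5 we have $a,b\le1/\ell$. By (5),

$$c\ge(\ell+1)\Big(1-\frac1{2\ell}\Big)(a+b)\ge\ell(a+b)=s(L)+s(R).\qquad\square$$

**Lemma 2.** *FIRST$(I)$ returns each hit $o$ with probability $\nu_I(o)$. If $s(I)>0$, then BOOST$(I)$ returns it with probability $\nu_I(o)/s(I)$.*

*Proof.* If $s(I)=0$, then $p(I)=0$ and FIRST returns $\perp$. Otherwise the first statement follows from the second, which we prove by induction on $\ell$.

At level $0$, $q(I)$ is the number of targets containing $y$. So $s(I)>0$ implies $q(I)\ge1$ and $s(I)=p(I)=1$. Step 1 is therefore correct.

Let $\ell\ge1$, and write $\nu_z=\nu_L+(1-p(L))\nu_R$. By induction, SCAN returns hits according to $\nu_z$. If $I$ is common, the claim follows from (2).

Suppose that $I$ is rare. Given $z$, step 4 returns hits according to $\nu_z/c$. Step 5 returns them according to

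$$\frac{s(L)}c\cdot\frac{\nu_L}{s(L)}+\frac{s(R)}c\cdot\frac{\nu_R}{s(R)}\,(1-p(L))=\frac{\nu_z}c,$$

where a term with $s=0$ is read as zero. Whenever $q(I\mid z)>0$, the definitions give

$$\frac{\tilde\mu_I(z)}c=\frac{\mu_I(z)}{s(I)}. \tag{6}$$

Midpoints with $q(I\mid z)=0$ have $\nu_z=0$. Summing over $z$ and using (2) gives $\nu_I/s(I)$. $\square$

**Lemma 3.** *Let $N(I)$ be the expected number of calls to BOOST during FIRST$(I)$, including nested calls. Then*

$$N(I)\le\kappa_\ell\,p(I),\qquad \kappa_\ell=m(\ell+1)(2\ell+1).$$

*Proof.* At level $0$, or when $s(I)=0$, we have $N(I)=p(I)$. Otherwise we use induction. Note that running BOOST on a block $I'$ makes $N(I')/s(I')$ calls in expectation, counting itself.

Condition on the midpoint, and use (6) if $I$ is rare. This gives

$$N(I)=s(I)+\sum_z\mu_I(z)\,N_z,$$

where

$$N_z=\begin{cases}N(L)+(1-p(L))\,N(R)&\text{in steps 2 and 4,}\\ N(L)+N(R)+p(R)\,N(L)&\text{in step 5.}\end{cases}$$

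The last term arises because step 5 runs FIRST$(L)$ only after BOOST$(R)$ has found a hit. By Lemma 2, that has probability $p(R)/s(R)$. Midpoints with $q(I\mid z)=0$ have $N_z=0$.

Put $a=p(L)$ and $b=p(R)$. In the first case, induction gives $N_z\le\kappa_{\ell-1}(a+b-ab)$. In the second case both halves are rare, so $a,b\le1/\ell$ by (1) and (4). Then (5) gives

$$N_z\le\kappa_{\ell-1}(a+b+ab)\le\kappa_{\ell-1}\,\frac{2\ell+1}{2\ell-1}\,(a+b-ab).$$

By (2), the average of $a+b-ab$ under $\mu_I$ is $p(I)$. By (4) and (1),

$$s(I)\le(\ell+2)\,q(I)\le m(2\ell+1)\,p(I).$$

Since $\kappa_{\ell-1}=m\ell(2\ell-1)$, we conclude that

$$N(I)\le\big[m(2\ell+1)+m\ell(2\ell+1)\big]\,p(I)=\kappa_\ell\,p(I).\qquad\square$$

**Lemma 4.** *Labels satisfying (4) can be computed in time polynomial in the input length and $\ell$. Every random choice at level $\ell$, including the choice of an endpoint $y$ given $x$, can be made exactly in expected time polynomial in the same quantities.*

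*Proof.* Let the chains have transition matrices $P_1,\dots,P_k$, each with at most $d$ states. For a target $e$, let $x_e$ denote the coordinates on which it depends. Let $M_e$ be the transition matrix of these coordinates together with one bit, which records whether $B_e$ has been visited at a positive time. This matrix has at most $2d^2$ rows.

Take the entries of $M_e^{2^\ell}$ from $(x_e,0)$ to $(y_e,1)$ and to $(y_e,0)$. Dividing each by their sum gives $p_e(I)$ and $1-p_e(I)$. The other coordinates are irrelevant by independence.

Given $x$, the coordinates of an endpoint are independent, with laws $P_j^{2^\ell}(x^j,\cdot)$. Under $\mu_I$, the coordinates of the midpoint are independent, with weights

$$P_j^{2^{\ell-1}}(x^j,z^j)\;P_j^{2^{\ell-1}}(z^j,y^j).$$

To sample $\tilde\mu_I$, first choose $e$ with probability $p_e(I)/q(I)$. Then draw $z_e$ with its midpoint weights multiplied by $p_e(L)+(1-p_e(L))p_e(R)$, a factor that depends only on $z_e$. Draw the other coordinates as under $\mu_I$. By (3), this mixture is $\tilde\mu_I$.

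All these numbers are obtained from nonnegative rationals by addition, multiplication and division. No subtraction is needed, since $1-p_e$ is read from its own matrix entry. Use floating-point numbers with $w$-bit mantissas and exponents written in binary. If $\lambda$ is the smallest positive input probability, every nonzero table entry is at least $\lambda^{2^{\ell+1}}$. The exponents therefore have polynomial length, and zeros are represented exactly.

One matrix squaring at most doubles the largest logarithmic error of a positive entry, and adds $O(d^22^{-w})$ to it. After $\ell$ squarings this error is $O(2^\ell d^22^{-w})$. Hence $q(I)$ and every required probability can be computed within $2^{-r}$ in time polynomial in the input length, $\ell$ and $r$.

To label $I$, compute $q(I)$ by a fixed procedure, with error less than half the length of the interval $[1/(\ell+2),1/(\ell+1)]$. Compare the result with the center of that interval.

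Each random choice is a sequence of polynomially many draws, each among some polynomial number $M$ of alternatives. For one draw, reveal the bits of a uniform real number one at a time, and refine the cumulative probabilities until the outcome is certain. The outcome is undecided at precision $2^{-r}$ with probability $O(M2^{-r})$. The draw is thus exact and takes expected polynomial time. $\square$

*Proof of Theorem 1.* Divide time into consecutive intervals whose lengths are powers of two. For (a), use the binary expansion of $T$. For (b), use the lengths $1,2,4,\dots$.

At the start of an interval of length $2^\ell$, in state $x$, draw the endpoint $y$ and run FIRST on $I=(\ell,x,y)$. If it gives a hit, output that hit, shifted by the elapsed time. Otherwise continue from $y$. In (a), if the intervals run out, output $T$ and the current state.

By Lemma 2, each possible hit has its true probability. So does each event "no hit, and the endpoint is $y$". The Markov property now shows that the output has the required law.

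By Lemmas 3 and 4, an interval costs expected time polynomial in the input length and $\ell$, uniformly in its starting state. This proves (a). In (b), interval $\ell$ is reached only if $\tau\ge2^\ell$, which has probability at most $\min(1,2^{-\ell}\mathbb E\tau)$. Summing over $\ell$ proves (b). $\square$

### 7.2 Proof of Theorem 2

Take independent rules $(J_{i,t},f_{i,t})\sim\mathcal D_i$ for all $i$ and all $t\ge0$. Index time backward, so that the rule $(i,t)$ computes $\delta_i(T-t)$ from $\delta(T-t-1)$. Define

$$A_0=\mathcal V,\qquad A_{t+1}=\bigcup_{i\in A_t}J_{i,t}.$$

For $t\le T$, the rules drawn on $A_0,\dots,A_{t-1}$ express $\delta(T)$ as a function of $\delta_{A_t}(T-t)$.

Call step $t$ *quiet* if all users in $A_t$ draw copies, and these copies point to distinct users. Call it *eventful* otherwise. Steps with $A_t=\emptyset$ are quiet.

**Lemma 5.** *If the fan-in is at most one, the expected total number of eventful steps is at most $2n^3$.*

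*Proof.* Let $\phi(x)=x(2n^2-x)$. On $\{0,\dots,n^2\}$, this function is nonnegative and increases by at least one at each step.

Condition on $A_t$. Put $k=|A_t|$, $D_i=|J_{i,t}|-1$ and $W=k+\sum_{i\in A_t}D_i$. Then $|A_{t+1}|\le W\le n^2$.

The $D_i$ are independent integers with nonpositive means. Their cross moments are therefore nonnegative, and

$$\mathbb E(W-k)^2\ge\sum_{i\in A_t}\mathbb E D_i^2\ge\Pr(\text{some }D_i\ne0).$$

We also have $\mathbb E(W-k)\le0$ and

$$\phi(W)=\phi(k)+(2n^2-2k)(W-k)-(W-k)^2.$$

Finally, $\phi(|A_{t+1}|)\le\phi(W)-\mathbf 1\{|A_{t+1}|<W\}$. At an eventful step, either some $D_i\neq0$ or $|A_{t+1}|<W$. Combining these facts,

$$\mathbb E\big[\phi(|A_{t+1}|)\mid A_t\big]\le\phi(|A_t|)-\Pr(\text{step $t$ is eventful}\mid A_t).$$

Summing over $t$ bounds the expected count by $\phi(n)\le2n^3$. $\square$

*Proof of Theorem 2.* We generate the backward process in *phases*. A phase ends after the next eventful step, or when the horizon is exhausted.

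Suppose that a phase starts with the nonempty set $A$. Start one walker at each user of $A$, on the state space $\mathcal V\cup\{\bar j:j\in\mathcal V\}$. A walker at $i$ moves to $j$ with probability $P_{ij}$. With the remaining probability it moves to the absorbing state $\bar i$, which records that $i$ drew a rule other than a copy. The targets are "this walker is in a barred state" and "these two walkers are at the same user".

Before a target is reached, the lineages occupy distinct users and use independent rules. Their law, up to and including the first eventful step, is therefore that of the independent walkers. Apply Theorem 1(a), with the remaining horizon, to sample the length of the phase and the final states.

For a walker that started at $i$ and ended at $j$, record the gate "$i$ copies $j$". If it ended at $\bar j$, draw a rule from $\mathcal D_j$ conditioned on not being a copy, and record that rule as the gate of $i$. These draws are independent. The inputs of the recorded gates form the next set $A$. A composition of copies is a copy, so this layer of gates has exactly the law of the composition of the rules in the phase.

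Stop when $A=\emptyset$ or the horizon is exhausted. In the second case, feed the initial state to the remaining inputs. Evaluating the layers in reverse order gives an exact sample of $\delta(T)$. By Lemma 5, there are at most $2n^3+1$ phases in expectation. Each has polynomial expected cost, conditionally on all earlier phases. This proves the finite-horizon statement.

Now suppose that the model is grounded, and run the same construction with no horizon, using Theorem 1(b). Let $\lambda$ be the smallest positive transition probability of a walker. From any user, a walker reaches a barred state within $n$ steps with probability at least $\lambda^n$. Every phase thus has expected length at most $n\lambda^{-n}$, whose logarithm is polynomial in the input length.

Each phase ends almost surely, and Lemma 5 bounds the expected number of phases. Hence $A$ becomes empty almost surely, and the algorithm takes expected polynomial time. Its output $\delta^*$ does not depend on the initial state. Under the common backward rules, $\delta(T)=\delta^*$ whenever $A_T=\emptyset$. The probability of this event tends to one, so the law of $\delta(T)$ converges to that of $\delta^*$. $\square$

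### 7.3 Proof of Theorem 3

Fix a finite $T$ and all the rule draws. Let $C(\mathcal S)$ be the set of users active at time $T$. The rules are constants, copies and ORs, so induction on time gives

$$C(\mathcal S\cup\mathcal S')=C(\mathcal S)\cup C(\mathcal S').$$

Since $U$ is monotone and submodular, so is $\mathcal S\mapsto U(C(\mathcal S))$. Taking expectations, and a limit when $T=\infty$, shows that $\sigma_U(\cdot,T)$ is nonnegative, monotone and submodular.

We may assume $1\le K\le n$. Let OPT be the optimal value. Seeds are always active, so

$$U(\mathcal V)\le\sum_iU(\{i\})\le n\cdot\mathrm{OPT}.$$

Run the greedy algorithm [18], estimating each value to additive error $\eta=\varepsilon U(\mathcal V)/(2nK)$ with fresh samples from Theorem 2. There are at most $nK$ estimates. By Hoeffding's inequality, $O(n^2K^2\varepsilon^{-2}\log(2nK))$ samples per estimate make all of them accurate with probability at least $3/4$.

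On that event, the successive greedy sets satisfy

$$\mathrm{OPT}-\sigma_U(\mathcal S_{j+1},T)\le\Big(1-\frac1K\Big)\big(\mathrm{OPT}-\sigma_U(\mathcal S_j,T)\big)+2\eta.$$

After $K$ steps, the gap is at most $\mathrm{OPT}/e+2K\eta\le(1/e+\varepsilon)\,\mathrm{OPT}$. $\square$

### 7.4 Proof of Theorem 4

Let $\xi$ be the initial state. Let $Y_t$ count the ordered pairs of users who disagree at time $t$, and put $Z=\sum_{t\ge0}\mathbb EY_t$. Consensus is absorbing, so

$$\mathbb E\tau_{\rm con}=\sum_{t\ge0}\Pr(Y_t>0)=\sum_{t\ge0}\sum_{i\ne j}\mathbb E\left[\frac{\mathbf 1\{\delta_i(t)\ne\delta_j(t)\}}{Y_t}\right], \tag{7}$$

where $0/0=0$. In particular, $Z/n^2\le\mathbb E\tau_{\rm con}\le Z$.

**Computing $Z$.** On ordered pairs of distinct users, define

$$Q\big((i,j),(i',j')\big)=P_{ii'}P_{jj'},\qquad g(i,j)=\mathbf 1\{\xi_i\ne\xi_j\}.$$

The matrix $Q$ is substochastic, since it loses mass when the two walkers meet. Following the copies backward gives

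$$\Pr(\delta_i(t)\ne\delta_j(t))=(Q^tg)(i,j).$$

Restrict $Q$ to the pairs from which a pair with $g=1$ can be reached. Suppose that the restricted matrix has a communicating class that loses no mass. This class is recurrent and contains a pair with $g=1$, so $Z=\infty$. If there is no such class, then

$$h=\sum_{t\ge0}Q^tg=(I-Q)^{-1}g$$

is finite and positive, and $Z=\sum_uh(u)$. Both are rational and computable in polynomial time. This decides finiteness. If $Z=0$, the answer is zero, so assume $0<Z<\infty$.

**A tilted pair.** Define a Markov chain on pairs with a stop flag, by the following Doob transform. Start at $u$ with probability $h(u)/Z$. On each arrival at a pair $u$, including at time zero, raise the flag with probability $g(u)/h(u)$. If it is not raised, move next to $u'$ with probability

$$\frac{Q(u,u')\,h(u')}{h(u)-g(u)}.$$

These probabilities sum to one because $h=g+Qh$. Flagged states are absorbing. By telescoping, the probability of following $u_0,\dots,u_t$ and stopping at time $t$ is

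$$Z^{-1}\,Q(u_0,u_1)\cdots Q(u_{t-1},u_t)\,g(u_t). \tag{8}$$

The values (8) sum to one, so the flag is raised almost surely.

**The estimator.** The backward lineages of all users can be built from $n$ independent $P$-walks and any priority order. When several active walkers meet, only the one of highest priority stays active, and it carries the users of the others. The configuration $\delta(t)$ is distributed as the values of $\xi$ at the positions of the lineages after $t$ steps.

For the term $(i,j)$ of (7), give $i$ and $j$ the two highest priorities. Their disagreement at time $t$ then depends only on their own two walks. These must avoid each other and end at a pair with $g=1$. Conditioning on these two paths leaves all other walks independent.

Now run the tilted pair from its random start $(i,j)$. Run ordinary independent walks from the other users, and merge them by priority. When the flag is raised, read $\xi$ at the positions of the lineages, and let $Y$ count the disagreeing ordered pairs of users. Comparing (8) with (7) gives

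$$\mathbb E\tau_{\rm con}=Z\cdot\mathbb E[1/Y].$$

To sample $Y$, treat the tilted pair as a single chain with $O(n^2)$ states. The targets are the raising of the flag and the meetings of active walkers. Each involves at most two chains. Every application of Theorem 1(b) either removes a walker or raises the flag, so at most $n$ applications are needed.

The tilted chain has rational transition probabilities of polynomial length, and it is absorbed almost surely from every reachable state. As in Section 7.2, its expected absorption time is at most exponential in a polynomial of the input length. Hence $Y$ is sampled in expected polynomial time.

Finally, $n^{-2}\le1/Y\le1$, so

$$\operatorname{Var}(1/Y)\le\mathbb E[1/Y]\le n^2\,\mathbb E[1/Y]^2.$$

By Chebyshev's inequality, the average of $\lceil4n^2/\varepsilon^2\rceil$ independent values of $Z/Y$ has the required accuracy. $\square$

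### 7.5 Proof of Theorem 5

Take a deterministic polynomial-space machine and an input on which it halts within $2^r$ steps, where $r$ is polynomial. Let halting configurations be fixed points, and let one bit of the configuration indicate acceptance.

One step of the machine is computed by a circuit of polynomial size. Store every bit together with its complement. By De Morgan's laws, the circuit then needs only two-input ANDs and ORs. Insert copy gates to make it layered, with depth $D$ and $G$ gates. Identify its output layer with its input layer.

Put $w=\lceil\gamma^{-1}\ln(3G2^r)\rceil$. Replace each copy gate by a chain of $w$ copying users. Replace each gate $x\circ y$, where $\circ$ is AND or OR, by users $x_1,\dots,x_w$ and $y_1,\dots,y_{w-1}$. Write $x_0=x$ and $y_0=y$, and use the following rules:

- User $y_j$ copies $y_{j-1}$.
- User $x_j$ computes $x_{j-1}\circ y_{j-1}$ with probability $\gamma$, and copies $x_{j-1}$ otherwise.

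The output of the gate is $x_w$. The resulting model has polynomial size and fan-in at most $1+\gamma$.

Since $(x\circ y)\circ y=x\circ y$, a gate gives the correct output after $w$ steps unless all $w$ of its stages chose to copy. This has probability $(1-\gamma)^w\le1/(3G2^r)$.

Initialize the input layer with the starting configuration, initialize all other users arbitrarily, and set $T=2^rDw$. The input layer at time $T$ is determined by its initial value and at most $G2^r$ gate evaluations. With probability at least $2/3$, all of these are correct. The user representing the acceptance bit is therefore active at time $T$ with probability at least $2/3$ if the machine accepts, and at most $1/3$ otherwise. $\square$
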